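\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{natbib}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\forb}{forb}
\DeclareMathOperator{\opt}{\mathbf{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rs}{R^{\mathrm{skel}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
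\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{The optimal error for selecting valid adjustment sets\\
in random amenable Gaussian DAG models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and van der Pas select adjustment sets by averaging over the orientations of a known skeleton. We determine how small the error of any selection method can be. We consider linear Gaussian models on a fixed number of nodes. The DAG is random, its CPDAG is amenable, and the treatment is an ancestor of the outcome. The coefficients and noise variances have a regular prior density that is positive at zero coefficients, for example a uniform one. With $N$ observations, the smallest achievable probability of returning an invalid set is $(c+o(1))\log N/\sqrt N$, for an explicit constant $c$. The constant is positive exactly when two possible equivalence classes with the same skeleton differ in a single v-structure that turns a neighbour of the treatment from a mediator into a confounder. Otherwise the error is $O(N^{-1/2})$. Revealing the true skeleton gains only $O(N^{-1/2})$, and testing only optimal adjustment sets loses only $O(N^{-1/2})$. When $c>0$, exact averaging with BIC weights attains the optimal rate, though not always the optimal constant.
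\end{abstract}

\section{Introduction}

An adjustment set that is read off an estimated directed acyclic graph (DAG) can be invalid in the true graph. \citet{hu2025} reduce this risk in three steps. They take the skeleton as known, weight its orientations by a prior and the BIC, and look for a set that is valid in most of the weighted graphs, testing only optimal adjustment sets and some of their subsets. Their consistency statement (Proposition 4.4 there) concerns infinite data. For finite data they report simulations with random graphs and coefficients uniform on $[-1,1]$, in which the precision approaches one when the true equivalence class is amenable. We ask how quickly the precision of any method can approach one in such a design, and how much each of the three steps contributes.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=6mm,inner sep=0.8mm},>=stealth]
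\node[rv] (x) at (0,0) {$x$};
\node[rv] (y) at (3,0) {$y$};
\node[rv] (w) at (1.5,1) {$w$};
\node[rv] (u) at (1.5,2.3) {$u$};
\node[rv] (a) at (3,2.3) {$1$};
\node[rv] (b) at (0,2.3) {$2$};
\foreach \i/\j in {a/u,b/u,u/w,a/y,w/y,x/y} \draw[->,very thick,blue] (\i)--(\j);
\draw[very thick,red,dashed] (x)--(w);
\end{tikzpicture}
\caption{With $x\to w$ the node $w$ is a mediator, and with $w\to x$ it is a confounder.}
\label{fig:main}
\end{figure}

Figure \ref{fig:main} shows the obstacle. No set is valid for both orientations of the dashed edge. The two orientations differ only in the v-structure $u\to w\leftarrow x$, and the evidence for or against it is proportional to the \emph{product} of two coefficients. A product of two independent uniform coefficients is smaller than $N^{-1/2}$ in absolute value with probability of order $\log N/\sqrt N$. Most of this paper is spent showing that no pair of Gaussian DAG models is harder to separate than this, and that only pairs differing in one v-structure are as hard.

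\textbf{Related work on adjustment sets}. Valid adjustment sets are characterised by \citet{shpitser2010} for DAGs and by \citet{perkovic2018} for equivalence classes. The optimal set is due to \citet{henckel2022}. \citet{taeb2025} and \citet{ahn2026} measure how far the graph or the background knowledge can be changed before a given set fails. These results do not address the probability that the data lead to such a change.

\textbf{Related work on errors in graph learning}. Finite-sample guarantees usually keep partial correlations or coefficients away from zero \citep{kalisch2007,gao2022}. \citet{uhler2013} and \citet{lin2014} study the volume of the parameters for which a partial correlation is at most $\epsilon$ in absolute value. The latter obtain asymptotics of the form $\epsilon^{l}\log^{m-1}(1/\epsilon)$, with exponents that depend on the graph. \citet{evans2020} shows that graphical models with the same skeleton can share a tangent space, so that effects of size $N^{-1/4}$ or more are needed to separate them. These three papers are the closest to ours, and we take from them both the use of volumes and the role of tangency. Posterior concentration in causal discovery is studied by \citet{lungu2025}, and the effect of weak edges on confidence intervals by \citet{zhao2026}. We are not aware of earlier work that gives the optimal rate of the prior-averaged error, either for selecting an adjustment set or for recovering the equivalence class.

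\textbf{Our contribution}. Under the assumptions below, Theorem \ref{thm:main} shows that the smallest probability of selecting an invalid set is
\[
(c+o(1))\,\frac{\log N}{\sqrt N}.
\]
We give a formula for $c$ and a graphical criterion for $c>0$. When $c=0$ the error is $O(N^{-1/2})$. The optimal errors with and without the true skeleton differ by $O(N^{-1/2})$, and so do the optimal errors with and without the restriction to optimal adjustment sets.

Theorem \ref{thm:bic} gives the constants for exact BIC averaging and for the baseline that reports the optimal set of the best-scoring graph. When $c>0$, BIC averaging can be improved asymptotically by at most a constant factor. The baseline can have error of order $\log N/\sqrt N$ even when $c=0$. Finally, Corollary \ref{cor:class} proves a version of the empirical observation by which \citet{hu2025} motivate their setting, namely that errors of orientation dominate errors in the skeleton.

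\textbf{Assumptions}. The number of nodes and the prior are fixed while $N\to\infty$. All variables are observed, and the model is linear Gaussian with unknown noise variances. The parameters have a regular density that is positive at zero coefficients (Assumption (P) below). For results on adjustment, the true class is amenable and the treatment is an ancestor of the outcome (Assumption (A)). Our upper bounds concern exactly computed averages. We make no claim about running time or about the convergence of a Markov chain.

\section{Preliminaries}

\subsection{Definitions}

All DAGs have the same set $\V$ of $n$ nodes, including a treatment $x$ and an outcome $y$. We write $\pa$, $\an$ and $\de$ for parents, ancestors and descendants. Every node is its own ancestor and descendant. Let $\cn(\G)$ consist of the nodes other than $x$ on directed paths from $x$ to $y$, and let $\forb(\G)=\de(\cn(\G))\cup\{x\}$.

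\begin{definition}
A set $A\subseteq\V\setminus\{x,y\}$ is \emph{valid} in $\G$ if it avoids $\forb(\G)$ and blocks every path between $x$ and $y$ that is not directed from $x$ to $y$. The \emph{optimal set} is
\[
\opt(\G)=\pa(\cn(\G))\setminus\forb(\G)=\pa(\cn(\G))\setminus(\cn(\G)\cup\{x\}).
\]
\end{definition}

If $x\in\an(y)$, then both $\pa(x)$ and $\opt(\G)$ are valid \citep{henckel2022}.

A \emph{v-structure} is a triple $u\to w\leftarrow v$ with $u,v$ non-adjacent. Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures. By a \emph{class} we mean a Markov equivalence class. The next lemma is known; for (ii) compare \citet[Proposition C.7.1]{ahn2026}.

\begin{lemma}\label{lem:transfer}
(i) A valid set remains valid when edges are deleted. (ii) Markov equivalent DAGs that have one valid set in common have the same valid sets.
\end{lemma}

\begin{proof}
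Deleting edges creates neither forbidden nodes nor open paths, which gives (i). A set is valid in $\G$ if and only if its adjustment formula gives the interventional distribution for all positive densities that factorise according to $\G$ \citep{shpitser2010,perkovic2018}. So if $A_0$ is valid, then $A$ is valid if and only if the formulas for $A$ and $A_0$ agree on these densities. This condition depends only on the class.
\end{proof}

A class is \emph{amenable} if in its completed partially directed graph (CPDAG) every possibly directed path from $x$ to $y$ starts with an edge directed out of $x$. We call a class \emph{admissible} if it is amenable and $x\in\an(y)$ in some member. A shortest possibly directed path from $x$ to $y$ is then chordless and hence directed, so $x\in\an(y)$ in every member. All members have the same optimal set \citep[Lemma E.7]{henckel2022}, and by Lemma \ref{lem:transfer} they have the same valid sets. For an admissible class $\cE$ we may therefore speak of $\opt(\cE)$ and of the sets valid for $\cE$.

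\subsection{Bayesian Set-Up}

Given $\G$, let $X_j=\sum_{i\in\pa(j)}\beta_{ij}X_i+\varepsilon_j$ with independent $\varepsilon_j\sim\mathcal N(0,\omega_j)$. The parameter $(\beta,\omega)$ ranges over $\Theta_\G$, where the coefficients are real and the variances positive. The covariance matrix $\Sigma_\G(\beta,\omega)$ is a polynomial in the parameter. Regressing each variable on its parents gives a left inverse $\theta_\G$ of $\Sigma_\G$, which is analytic on all positive definite matrices.

The image of $\Sigma_\G$ depends only on the class $\cE$ of $\G$, and we denote it by $M_\cE$. It is a closed submanifold of the positive definite matrices, cut out by the polynomial equations that express the d-separations. Its dimension $d_\cE$ is $n$ plus the number of edges.

We draw $\G$ from a prior $\pi$, then $(\beta,\omega)$ from a density $f_\G$, and then $N\geq n$ independent observations from $\mathcal N(0,\Sigma)$, where $\Sigma=\Sigma_\G(\beta,\omega)$. The prior may charge many skeletons. From now on, classes are those with $\pi(\cE)>0$ unless stated otherwise.

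\begin{itemize}
\item[(P)] Each $f_\G$ is bounded, has compact support in $\Theta_\G$, and is positive at $(\beta,\omega)=(0,1)$. It is continuous outside the zero set of a polynomial that does not vanish at $(0,1)$.
\item[(A)] Every class is admissible.
\end{itemize}
We assume (P) throughout. It holds, for example, for independent coefficients uniform on $[-1,1]$ and variances uniform on $[1/2,2]$.

The \emph{error} of a selection rule is the probability, over all three stages, that it returns a set that is invalid in $\G$. Let $R_N$ be the smallest error of any rule that sees the data. Let $\Rs_N$ be the smallest error of any rule that also sees the skeleton of $\G$. Rules may know the prior and may be randomised. Hence $1-\Rs_N$ also bounds the expected proportion of valid sets in any non-empty output list, which is the precision used by \citet{hu2025}.

\begin{remark}\label{rem:unit}
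Suppose that the coefficients are independent and uniform on $[-1,1]$, and that all noise variances equal one. Multiply each $X_j$ by $\sqrt{\omega_j}$, with independent $\omega_j$ uniform on $[1/2,2]$. The resulting model satisfies (P), and a rule that is invariant under rescaling of the variables has the same error in both models. So our lower bound applies to unit variances for all scale-invariant rules. The BIC rules of Section \ref{sec:bic} are scale invariant.
\end{remark}

Let $\mu_\cE(\cdot)=\PP(\G\in\cE,\ \Sigma\in\cdot\,)$, and let $m_\cE$ be the integral of the likelihood with respect to $\mu_\cE$. The posterior probability of $\cE$ is proportional to $m_\cE$. The \emph{overlap} of two classes is the following integral over data sets:
\[
J_N(\cE,\cF)=\int\min(m_\cE,m_\cF).
\]
For every test between the two classes, the overlap is at most
\[
\PP(\G\in\cE,\text{ the test chooses }\cF)+\PP(\G\in\cF,\text{ the test chooses }\cE).
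\]

We write $S$ for the sample covariance matrix about zero. Distances between matrices use the Frobenius norm $\|\cdot\|$. We fix a compact set $\cK$ of positive definite matrices that supports every $\mu_\cE$. Constants denoted by $C$, and those in $O(\cdot)$, may depend on $n$ and the prior.

\subsection{Why not the worst case?}

If the coefficient of the dashed edge in Figure \ref{fig:main} tends to zero, both orientations give the same distribution in the limit. Since they have no common valid set, the worst-case error of every rule is at least $1/2$ for every $N$. A lower bound on the coefficients would remove this difficulty, but it would also exclude the design of \citet{hu2025}. The average error is the quantity that their simulations estimate.

\section{Adjustment sets when one v-structure changes}\label{sec:graph}

Two relations between classes will matter.

\begin{definition}
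Two classes are \emph{twins} if they have the same skeleton and their sets of v-structures differ in exactly one element. Admissible twins are \emph{critical} if no set is valid for both. A class $\cF$ is \emph{nested in} $\cE$ if $M_\cF\subseteq M_\cE$ and $d_\cF=d_\cE-1$.
\end{definition}

The numbers of v-structures of twins have different parity. Hence no three classes are pairwise twins.

\subsection{Twins}

Twins are related by one edge reversal of a special form. It is a case of the turning step of \citet{hauser2012}, and the proof uses the sink elimination of \citet{dor1992}. The lemma is purely graphical and does not involve the prior.

\begin{lemma}\label{lem:normal}
Let $\cE,\cF$ be twins, and let $u\to w\leftarrow v$ be the v-structure that only $\cE$ has. After possibly exchanging the names $u$ and $v$, there are $\G\in\cE$ and a set $P$ such that $v$ immediately precedes $w$ in a topological ordering of $\G$, and
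\[
\pa_\G(v)=P,\qquad \pa_\G(w)=P\cup\{u,v\}.
\]
Reversing $v\to w$ gives a DAG $\G'\in\cF$.
\end{lemma}

\begin{proof}
Call $z$ \emph{terminal} for a class if every two non-adjacent neighbours of $z$ form a v-structure at $z$, and $z$ is not an endpoint of any v-structure. A sink of a member is terminal. Conversely, if $z$ is terminal, we obtain a member by appending $z$ as a sink to any DAG that has the right skeleton and v-structures on $\V\setminus\{z\}$.

We use induction on $n$. If some $z\notin\{u,v,w\}$ is terminal for one of the classes, then it is terminal for both. Delete it, apply the induction hypothesis, and append it as a sink.

Otherwise $w$ is terminal for $\cE$, and one of $u,v$, say $v$, is terminal for $\cF$. Every neighbour $z\neq w$ of $v$ is adjacent to $w$. If it were not, $z\to v\leftarrow w$ would be a v-structure of $\cF$, and so of $\cE$, with endpoint $w$. If a neighbour $z\neq v$ of $w$ is not adjacent to $v$, then $z\to w\leftarrow v$ is a v-structure of $\cE$ but not of $\cF$, so $z=u$. The two classes agree after deleting $w$, and $v$ is terminal there. We therefore obtain $\G$ by restricting a member of $\cE$ to $\V\setminus\{v,w\}$ and appending first $v$ and then $w$.

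The reversal keeps the graph acyclic because $v,w$ are consecutive. By the form of the parent sets, it destroys only $u\to w\leftarrow v$ and creates no v-structure.
\end{proof}

Let $\G_+$ and $\G'_+$ be obtained from $\G$ and $\G'$ by adding $u\to v$. In $\G_+$ we have $\pa(w)=\pa(v)\cup\{v\}$, so $\G_+$ and $\G'_+$ are Markov equivalent.

\subsection{Common valid sets}

\begin{proposition}\label{prop:critical}
Let $\cE,\cF$ be admissible twins, in the notation of Lemma \ref{lem:normal}. They are critical if and only if one of $v,w$ is $x$ and the other has a directed path to $y$ that avoids $x$. If they are not critical, then $\opt(\cF)$ is valid for both.
\end{proposition}

\begin{proof}
Suppose first that $\{v,w\}=\{x,z\}$. Then $z\neq y$, since $z\to x$ in one of $\G,\G'$. A directed path from $z$ to $y$ that avoids $x$ is present in both graphs or in neither. If there is one, its nodes are forbidden in the graph with $x\to z$. In the other graph only these nodes can block $x\leftarrow z\to\dots\to y$, so the twins are critical.

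If there is no such path, then no directed path from $x$ to $y$ contains $z$. The two graphs have the same set $\cn$, with the same parents, so $\opt(\G)=\opt(\G')$.

Now suppose that $x\notin\{v,w\}$. Since $\G'$ contains $u\to w\to v$, it has the same ancestor relation as $\G'_+$, and hence the same set $\cn$. If $v\in\cn(\G')$, then some node of $P\cup\{w\}$ is a descendant of $x$. In that case $w\in\cn(\G')$, and $u$ is already a parent of $\cn(\G')$. Thus $\opt(\G')=\opt(\G'_+)$, and this set is valid in $\G'_+$. The equivalent graphs $\G'_+$ and $\G_+$ share the valid set $\pa(x)$. By Lemma \ref{lem:transfer}, $\opt(\G')$ is valid in $\G_+$, and then in $\G$.
\end{proof}

\begin{lemma}\label{lem:nested}
If $\cE,\cF$ are admissible and $\cF$ is nested in $\cE$, then every set valid for $\cE$ is valid for $\cF$.
\end{lemma}

\begin{proof}
Since $M_\cF$ contains a faithful distribution, every d-separation of $\cE$ holds in $\cF$. By \citet[Theorem 4]{chickering2002}, a member of $\cF$ can then be turned into a member of $\cE$ by edge additions and by reversals that preserve the class. Exactly one addition occurs, so some member of $\cF$ is a subgraph of some member of $\cE$. Apply Lemma \ref{lem:transfer}(i).
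\end{proof}

\section{Classes that the data confuse}\label{sec:overlap}

In this section we bound the overlap of every pair of classes. Assumption (A) is not needed.

\subsection{Volumes}

Fix $\G\in\cE$ and a compact set $B\subseteq\Theta_\G$. Let $\vol_{\cE,\cF}(\epsilon)$ be the Lebesgue measure of
\[
\{\theta\in B:\dist(\Sigma_\G(\theta),M_\cF)\leq\epsilon\}.
\]
Bounds on this quantity are meant as $\epsilon\to0$, for every $B$. We repeatedly use the following fact. If $g$ is smooth on the positive definite matrices and vanishes on $M_\cF$, then $|g(\Sigma)|\leq C\dist(\Sigma,M_\cF)$ on compact sets. Put
\[
Z_\epsilon(\cE,\cF)=\{\Sigma\in\cK:\dist(\Sigma,M_\cE)\leq\epsilon,\ \dist(\Sigma,M_\cF)\leq\epsilon\}.
\]

\begin{lemma}\label{lem:cover}
Let $\phi(\epsilon)$ be $\epsilon\log(1/\epsilon)$, or $\epsilon^\gamma$ with $\gamma\geq0$. If $\vol_{\cE,\cF}(\epsilon)=O(\phi(\epsilon))$, then for every class $\cH$,
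\[
\mu_\cH(Z_\epsilon(\cE,\cF))=O\big(\epsilon^{d_\cH-d_\cE}\phi(\epsilon)\big).
\]
\end{lemma}

\begin{proof}
For small $\epsilon$, every point of $Z_\epsilon$ is within $\epsilon$ of some $\Sigma_\G(\theta)$, where $\theta$ lies in a fixed compact set and $\dist(\Sigma_\G(\theta),M_\cF)\leq2\epsilon$. Take a maximal $\epsilon$-separated family of such $\theta$. The balls of radius $\epsilon/2$ around them are disjoint, and their images lie within $C\epsilon$ of $M_\cF$. The family therefore has $O(\epsilon^{-d_\cE}\phi(\epsilon))$ members, and this many balls of radius $C\epsilon$ cover $Z_\epsilon$. Each of these balls has $\mu_\cH$-measure $O(\epsilon^{d_\cH})$, because the regression maps are Lipschitz on $\cK$ and the prior densities are bounded.
\end{proof}

For different skeletons we use the link between skeletons and tangent spaces that goes back to \citet{evans2020}. We include a short proof of the form we need.

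\begin{lemma}\label{lem:tangent}
If $\cE$ and $\cF$ have different skeletons, then $M_\cE$ and $M_\cF$ have different tangent spaces at every common point. If also $d_\cE=d_\cF$, then $\vol_{\cE,\cF}(\epsilon)=O(\epsilon)$.
\end{lemma}

\begin{proof}
Fix $\Sigma\in M_\cE$ and $X\sim\mathcal N(0,\Sigma)$. Identify a perturbation $D$ of $\Sigma^{-1}$ with the quadratic form $X^\top DX$, and use covariance as the inner product on quadratic forms. Number the nodes in a topological ordering of $\G\in\cE$. Differentiating $X^\top\Sigma^{-1}X=\sum_j\varepsilon_j^2/\omega_j$ with respect to the parameters shows that the tangent space is spanned by the forms $\varepsilon_j^2$ and $\varepsilon_jX_i$ with $i\in\pa(j)$. Let $\Pi$ be the orthogonal projection onto it.

The lines spanned by the $\varepsilon_j^2$ and the spaces $\varepsilon_j\cdot\operatorname{span}(X_1,\dots,X_{j-1})$ are mutually orthogonal. Those with index less than $j$ span the quadratic forms in $X_1,\dots,X_{j-1}$. Hence $\Pi$ maps this space of forms into itself, and
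\begin{equation}\label{eq:proj}
\Pi(\varepsilon_jX_i)=\varepsilon_j\,\EE[X_i\mid X_{\pa(j)}]\qquad(i<j).
\end{equation}
For $i<j$ write $X_iX_j=\varepsilon_jX_i+(X_j-\varepsilon_j)X_i$. The last term is a form in $X_1,\dots,X_{j-1}$. So the coefficient of the monomial $X_iX_j$ in $\Pi(X_iX_j)$ is the coefficient of $X_i$ in $\EE[X_i\mid X_{\pa(j)}]$. This is one if $i,j$ are adjacent and zero otherwise. Thus $\Sigma$ and the tangent space determine the skeleton.

Let $d_\cE=d_\cF$ and $\G'\in\cF$. The map $\Sigma\mapsto\Sigma-\Sigma_{\G'}(\theta_{\G'}(\Sigma))$ vanishes on $M_\cF$, and there the kernel of its derivative is the tangent space of $M_\cF$. At each common point, some entry of this map therefore has a non-zero derivative along $M_\cE$. A small neighbourhood of the point contributes $O(\epsilon)$ to the volume. A small neighbourhood of a point outside $M_\cF$ contributes nothing for small $\epsilon$. Compactness of $B$ completes the proof.
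\end{proof}

Models with the same skeleton are tangent at every diagonal matrix, so they need a second-order argument.

\begin{lemma}\label{lem:same}
Let $\cE,\cF$ have the same skeleton, and suppose that $\cE$ has a v-structure $u\to w\leftarrow v$ that $\cF$ lacks. Then $\vol_{\cE,\cF}(\epsilon)=O(\epsilon\log(1/\epsilon))$. If the classes are not twins, then $\vol_{\cE,\cF}(\epsilon)=O(\epsilon)$.
\end{lemma}

\begin{proof}
Take any $\G\in\cE$ and $\G'\in\cF$. For non-adjacent $i,j$, with $i$ before $j$ in a fixed topological ordering of $\G'$, put $T=\{i,j\}\cup\pa_{\G'}(j)$ and $U=\V\setminus T$. With $\Omega=\Sigma^{-1}$, the function
\[
g_{ij}=\big((\Sigma_{TT})^{-1}\big)_{ij}=\Omega_{ij}-\Omega_{iU}\Omega_{UU}^{-1}\Omega_{Uj}
\]
vanishes on $M_\cF$. We also denote it by $g_{ji}$. A common neighbour of $i$ and $j$ lies in $U$ if and only if it is their common child in $\G'$.

We regard $g_{ij}$ as a function on $\Theta_\G$. There $\Omega=\sum_k\rho_k\rho_k^\top/\omega_k$, where $\rho_k=e_k-\sum_{l\in\pa(k)}\beta_{lk}e_l$. Write $\beta_{ik}$ for the coefficient of the edge between $i$ and $k$, whichever way it points. Expanding at $\beta=0$ with $\omega=1$ gives
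\begin{equation}\label{eq:quad}
g_{ij}=\sum_k\big(1\{i\to k\leftarrow j\text{ in }\G\}-1\{i\to k\leftarrow j\text{ in }\G'\}\big)\beta_{ik}\beta_{jk}+O(\|\beta\|^3),
\end{equation}
where $k$ runs over the common neighbours.

\emph{The general bound.} Consider $g_{uv}$, whose set $T$ contains $w$. Put $\rho=\rho_w$ and $Q=\Omega-\rho\rho^\top/\omega_w$. The matrix $Q_{UU}$ is positive definite, because the vectors $\rho_k$ with $k\in U$, restricted to $U$, form a unit triangular matrix. A Schur complement is obtained by minimising a quadratic form over the coordinates in $U$. Doing this for $z^\top Qz+(\rho^\top z)^2/\omega_w$ gives
\begin{equation}\label{eq:saddle}
g_{uv}=g_0+\kappa st,
\end{equation}
where
\begin{align*}
s&=\beta_{uw}+Q_{uU}Q_{UU}^{-1}\rho_U, & g_0&=Q_{uv}-Q_{uU}Q_{UU}^{-1}Q_{Uv},\\
t&=\beta_{vw}+Q_{vU}Q_{UU}^{-1}\rho_U, & \kappa&=(\omega_w+\rho_U^\top Q_{UU}^{-1}\rho_U)^{-1}.
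\end{align*}
Let $\eta$ collect all parameters except $\beta_{uw}$ and $\beta_{vw}$. Both $Q$ and $\rho_U$ depend only on $\eta$. Hence $(\eta,s,t)$ are volume-preserving coordinates, $g_0$ and $\kappa$ depend only on $\eta$, and $\kappa$ is bounded away from zero on $B$.

Fix $\eta$. On the set to be measured, all $|g_{ij}|$ are at most $C\epsilon$. Given $s$, equation \eqref{eq:saddle} confines $t$ to an interval of length $O(\epsilon/|s|)$, and the same holds with $s,t$ exchanged. So for $0<\lambda\leq1$, the part of the set with $\max(|s|,|t|)\geq\lambda$ has area at most
\begin{equation}\label{eq:outer}
C\epsilon\,(1+\log(1/\lambda)).
\end{equation}
Taking $\lambda=\sqrt\epsilon$, adding the area $4\epsilon$ of the remaining square, and integrating over $\eta$ proves the first claim.

\emph{Classes that are not twins.} Now the classes also disagree about a second triple $(i,k,j)$. We claim that at least one of $g_{ij}$, $\partial_sg_{ij}$ and $\partial_tg_{ij}$, evaluated at $s=t=0$, is not identically zero in $\eta$.

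Suppose not. Then $g_{ij}=O(s^2+t^2)$ locally uniformly. At $\omega=1$ we have $s=\beta_{uw}+O(\|\beta\|^2)$ and $t=\beta_{vw}+O(\|\beta\|^2)$. By scaling, the quadratic form in \eqref{eq:quad} is then at most $C(\beta_{uw}^2+\beta_{vw}^2)$ in absolute value for all $\beta$. One edge of the second triple, say $ik$, is neither $uw$ nor $vw$. Letting $\beta_{ik}\to\infty$ with $\beta_{jk}=1$ and all other coefficients zero gives a contradiction.

Let $\chi(\eta)$ be the non-zero rational function provided by the claim. Fix $\eta$ with $\chi(\eta)\neq0$ and put $\lambda=c_1|\chi(\eta)|$. If the constant $c_1$ is small enough, the corresponding function among $g_{ij},\partial_sg_{ij},\partial_tg_{ij}$ is at least $|\chi|/2$ in absolute value on the square $\max(|s|,|t|)\leq\lambda$. We bound the area of the part of this square where $|g_{ij}|\leq C\epsilon$.
\begin{itemize}
\item If the function is a derivative, the area is $O(\lambda\epsilon/|\chi|)=O(\epsilon)$.
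\item If it is $g_{ij}$, the part is empty unless $|\chi|=O(\epsilon)$, and then the whole square has area $O(\epsilon^2)$.
\end{itemize}
Together with \eqref{eq:outer}, the area for this $\eta$ is at most $C\epsilon(1+|\log|\chi(\eta)||)$. The logarithm of the absolute value of a non-zero rational function is locally integrable, so the volume is $O(\epsilon)$.
\end{proof}

\subsection{From volumes to overlaps}

Put $\zeta=1+\sqrt N\,\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|$. This variable is independent of $(\G,\Sigma)$, and $\|S-\Sigma\|\leq C\zeta/\sqrt N$. We have $\EE\zeta^2\leq C$, and by Bernstein's inequality $\PP(\zeta>C\sqrt{\log N})=O(1/N)$ for large $C$.

Let $\cF\neq\cF'$ and $\cE$ have the same dimension. The set $Z_\epsilon(\cF,\cF')$ is symmetric in its two classes, so Lemmas \ref{lem:cover}--\ref{lem:same} apply to it. Its $\mu_\cE$-measure is $O(\epsilon\log(1/\epsilon))$ if $\cF,\cF'$ are twins and $O(\epsilon)$ otherwise. Condition on $\zeta$ and use $\EE[\zeta;\zeta\geq L]\leq\EE\zeta^2/L$. For every fixed $C$, uniformly in $L>0$, this gives
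\begin{equation}\label{eq:tail}
\PP\big(\G\in\cE,\ \Sigma\in Z_{C\zeta/\sqrt N}(\cF,\cF'),\ \zeta\geq L\big)=
\begin{cases}
O\big(\log N/(L\sqrt N)\big)&\text{for twins},\\
O\big(1/(L\sqrt N)\big)&\text{otherwise}.
\end{cases}
\end{equation}

\begin{proposition}\label{prop:small}
Let $\cE\neq\cF$. If one class is nested in the other, then $J_N(\cE,\cF)=O(\sqrt{(\log N)/N})$. If they are neither nested nor twins, then $J_N(\cE,\cF)=O(N^{-1/2})$.
\end{proposition}

\begin{proof}
If $d_\cE=d_\cF$, use the test that chooses the model nearer to $S$. It errs only if $\Sigma$ is within $2\|S-\Sigma\|$ of the wrong model. Apply \eqref{eq:tail} with $L=1$.

Let $d_\cF<d_\cE$. Choose $\epsilon=C\sqrt{(\log N)/N}$ so that $\PP(\|S-\Sigma\|>\epsilon)=O(1/N)$, and let the test choose $\cF$ when $\dist(S,M_\cF)\leq\epsilon$. Then
\[
J_N(\cE,\cF)\leq\mu_\cE(Z_{2\epsilon}(\cF,\cE))+O(1/N).
\]
By Lemma \ref{lem:cover} with $\gamma=0$, the first term is $O(\epsilon^{d_\cE-d_\cF})$. This settles the nested case and the case $d_\cE-d_\cF\geq2$.

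In the remaining case $d_\cE-d_\cF=1$, and some polynomial vanishes on $M_\cE$ but not identically on $M_\cF$. On a compact set, a non-zero polynomial is at most $\epsilon$ in absolute value on a set of measure $O(\epsilon^\gamma)$, for some $\gamma>0$. Hence $\vol_{\cF,\cE}(\epsilon)=O(\epsilon^\gamma)$, and the first term is $O(\epsilon^{1+\gamma})=o(N^{-1/2})$.
\end{proof}

We need a similar bound for maximised likelihoods. Up to a term depending only on the data, the log-likelihood of a matrix $\Sigma'$ is $-N\KL(S,\Sigma')$, where
\[
\KL(S,\Sigma')=\tfrac12\big(\tr(\Sigma'^{-1}S)-\log\det(\Sigma'^{-1}S)-n\big).
\]
For $S$ in a compact set of positive definite matrices, we have
\begin{equation}\label{eq:kl}
\KL(S,\Sigma')\geq C^{-1}\min(1,\|S-\Sigma'\|^2)\quad\text{for all }\Sigma',
\end{equation}
and $\KL(S,\Sigma)\leq C\|S-\Sigma\|^2$ for $\Sigma\in\cK$. Let $\ell_\cE$ be the maximum of the log-likelihood over $M_\cE$. For each fixed $\lambda\in\mathbb R$,
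\begin{equation}\label{eq:rival}
\G\in\cE\text{ and }\ell_\cF-\ell_\cE\geq\lambda\quad\Longrightarrow\quad\dist(\Sigma,M_\cF)\leq C_\lambda\zeta/\sqrt N.
\end{equation}
Indeed, some $\Sigma'\in M_\cF$ then has $\KL(S,\Sigma')\leq\KL(S,\Sigma)+|\lambda|/N$. The two bounds on $\KL$ give the conclusion when $\zeta/\sqrt N$ is below a small constant. Otherwise it holds because $\dist(\Sigma,M_\cF)$ is bounded.

\subsection{The overlap of twins}

Let $\cE,\cF$ be twins, with $u,v,w,P$ and $\G_+$ as in Section \ref{sec:graph}. Both models lie in the model of $\G_+$. Let $\eta$ collect the parameters of $\G_+$ other than $\beta_{uw},\beta_{vw},\beta_{uv}$. The variance $\tau^2=\Var(X_u\mid X_P)$ depends only on $\eta$. From here on, $s$, $t$ and $r$ denote the standardised coefficients
\[
s=\frac{\beta_{uw}\tau}{\sqrt{\omega_w}},\qquad
t=\frac{\beta_{vw}\sqrt{\omega_v}}{\sqrt{\omega_w}},\qquad
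r=\frac{\beta_{uv}\tau}{\sqrt{\omega_v}}.
\]
The model $M_\cF$ is defined by the vanishing of the coefficient of $X_u$ in the regression of $X_v$ on $X_P,X_u,X_w$. From the conditional density of $(X_v,X_w)$, this coefficient is a positive multiple of $\beta_{uv}/\omega_v-\beta_{uw}\beta_{vw}/\omega_w$. Therefore
\begin{equation}\label{eq:normal}
M_\cE=\{r=0\},\qquad M_\cF=\{r=st\}.
\end{equation}

Thus $\theta=(\eta,s,t)$ parametrises both models. Let $a_\cE(\theta)$ and $a_\cF(\theta)$ be the densities of $\mu_\cE$ and $\mu_\cF$ in these coordinates. They are obtained from the prior densities by changing variables and summing over the members of the class with weights $\pi$. They are bounded and compactly supported.

Both densities are continuous at $(\eta,0,0)$ for almost every $\eta$. This is because, on $\{r=s=t=0\}$, each polynomial in (P) becomes an analytic function of $\eta$ that is non-zero at the point $\Sigma=I$. Both densities are also positive near that point. We abbreviate $a_\cE(\eta)=a_\cE(\eta,0,0)$ and $a_\cF(\eta)=a_\cF(\eta,0,0)$.

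Let $Z$ be standard normal with density $\varphi$, and define
\[
\Psi(a,b)=\iint\min\big(a\varphi(z),b\varphi(z')\big)\,dz\,dz',\qquad
\Gamma(\lambda)=2\,\EE\sqrt{(Z^2-2\lambda)_+}.
\]
The function $\Gamma$ is continuous, and $\Gamma(0)=4/\sqrt{2\pi}$. It is the integral of $\varphi(z)$ over the region $\{(z,z'):\varphi(z')>e^\lambda\varphi(z)\}$. It follows that
\begin{equation}\label{eq:psi}
\Psi(a,b)\leq a\Gamma(\lambda)+b\Gamma(-\lambda).
\end{equation}
For $a,b>0$, equality holds if and only if $\lambda=\log(a/b)$. Finally put
\[
c(\cE,\cF)=\int\Psi(a_\cE(\eta),a_\cF(\eta))\,d\eta,\qquad
\alpha_{\cE\cF}=\int a_\cE(\eta)\,d\eta,\qquad
\alpha_{\cF\cE}=\int a_\cF(\eta)\,d\eta.
\]
These three numbers are positive and finite.

\begin{proposition}\label{prop:twins}
For twins $\cE,\cF$, in either order, and every $\lambda\in\mathbb R$,
\[
\frac{\sqrt N}{\log N}\,J_N(\cE,\cF)\to c(\cE,\cF),\qquad
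\frac{\sqrt N}{\log N}\,\PP(\G\in\cE,\ \ell_\cF-\ell_\cE>\lambda)\to\alpha_{\cE\cF}\Gamma(\lambda).
\]
\end{proposition}

\begin{proof}
We first take the classes in the order of \eqref{eq:normal}. Both quantities have the form $\int\EE_\theta[\psi]\,a_\cE(\theta)\,d\theta$, where $\EE_\theta$ refers to data drawn from the point $(\theta,r=0)$. For the first, $\psi=\min(1,m_\cF/m_\cE)$. For the second, $\psi=1\{\ell_\cF-\ell_\cE>\lambda\}$.

\emph{Step 1: the local limit.} Let $\theta_N=(\eta,s_N,t_N)$, with $s_N,t_N\to0$ and $\sqrt Ns_Nt_N=\delta$. Suppose that both densities are continuous at $(\eta,0,0)$ and that $a_\cE(\eta)>0$. Write $\Sigma(\theta,r)$ for the covariance matrix with coordinates $(\theta,r)$, and put $\Sigma_N=\Sigma(\theta_N,0)$ and $\Sigma_0=\lim\Sigma_N$.

Give the symmetric matrices the Fisher norm, $|A|^2=\frac12\tr(\Sigma_0^{-1}A\Sigma_0^{-1}A)$. Then $\sqrt N(S-\Sigma_N)$ converges in law to a standard Gaussian element $Y$ of this Euclidean space. By Skorokhod's representation we may take the convergence to be almost sure.

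Let $D$ and $e$ be the derivatives of $\Sigma(\theta,r)$ in $\theta$ and in $r$ at $\Sigma_0$. Substitute $\theta=\theta_N+h/\sqrt N$. Then $\sqrt Nst\to\delta$ uniformly for bounded $h$. By Taylor expansion, again uniformly for bounded $h$,
\[
N\KL(S,\Sigma(\theta,0))\to\tfrac12|Y-Dh|^2,\qquad
N\KL(S,\Sigma(\theta,st))\to\tfrac12|Y-Dh-\delta e|^2.
\]
By \eqref{eq:kl} and the Lipschitz property of the regression map, the minimising values of $h$ stay bounded. For the same reason, on the supports of the priors both left sides are at least $\|h\|^2/C-C$, with $C$ depending on the sample path. We may therefore maximise or integrate the likelihoods over $h$ and pass to the limit.

Let $e^\perp$ be the component of $e$ orthogonal to the range of $D$. The score for $r$ at $\Sigma_0$ is $\varepsilon_vX_u/(\tau\sqrt{\omega_v})$. By \eqref{eq:proj}, its component orthogonal to the scores of $M_\cE$ is $\varepsilon_v(X_u-\EE[X_u\mid X_P])/(\tau\sqrt{\omega_v})$, which has variance one. Thus $|e^\perp|=1$, and $Z=\langle Y,e^\perp\rangle$ is standard normal. We obtain
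\[
\ell_\cF-\ell_\cE\to\delta Z-\frac{\delta^2}2,\qquad
\frac{m_\cF}{m_\cE}\to\frac{a_\cF(\eta)}{a_\cE(\eta)}\,e^{\delta Z-\delta^2/2}.
\]
For $\delta\neq0$ it follows that $a_\cE(\theta_N)\EE_{\theta_N}[\psi]\to H(\eta,\delta)$, where $H(\eta,\delta)$ is
\[
\int\min\big(a_\cE(\eta)\varphi(z),a_\cF(\eta)\varphi(z-\delta)\big)dz
\quad\text{or}\quad
a_\cE(\eta)\,\PP(\delta Z-\delta^2/2>\lambda),
\]
respectively. The same limit holds trivially if $a_\cE(\eta)=0$. The integral of $H$ over all $\eta$ and $\delta$ is the constant in the statement.

\emph{Step 2: the logarithm.} Fix $L\geq1$. On the region $|st|\leq L/\sqrt N$, substitute $s=\pm N^{-\gamma}$ and $\delta=\sqrt Nst$. Then
\[
ds\,dt=\frac{\log N}{\sqrt N}\,d\gamma\,d\delta.
\]
On the support of $a_\cE$ we have $|s|,|t|\leq C$, where we may take $C\geq L$. So the integrand vanishes unless
\[
-\frac{\log C}{\log N}\leq\gamma\leq\frac12+\frac{\log(C/|\delta|)}{\log N}.
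\]
These domains in $(\gamma,\delta)$ have finite measure, and up to a null set they decrease to $[0,1/2]\times[-L,L]$. For $0<\gamma<1/2$, both $s$ and $t$ tend to zero and Step 1 applies. There are two signs, each with an interval of length $1/2$. By dominated convergence, the region contributes
\[
\Big(\int\!\!\int_{-L}^{L}H(\eta,\delta)\,d\delta\,d\eta+o(1)\Big)\frac{\log N}{\sqrt N}.
\]

\emph{Step 3: the remainder.} It suffices to show that the region $|st|>L/\sqrt N$ contributes $O(\log N/(L\sqrt N))$, since we can then let $L\to\infty$. Through $\theta_{\G_+}$, the function $r-st$ extends smoothly to all positive definite matrices, and it vanishes on $M_\cF$. Hence on this region $\dist(\Sigma,M_\cF)>2\epsilon$, where $\epsilon=c_1L/\sqrt N$ and $c_1>0$ is a constant. For the second choice of $\psi$, the bound now follows from \eqref{eq:rival} and \eqref{eq:tail}.

For the first choice, consider the event
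\[
F=\{\dist(S,M_\cF)>\max(\dist(S,M_\cE),\epsilon)\},
\]
which depends only on the data. Since $\psi\leq1$ and $\psi m_\cE\leq m_\cF$, the contribution is at most
\[
\PP(\G\in\cE,\ \dist(\Sigma,M_\cF)>2\epsilon,\ F^c)+\PP(\G\in\cF,\ F).
\]
On each of these two events, the triangle inequality shows that $\|S-\Sigma\|>\epsilon$ and that $\Sigma$ is within $2\|S-\Sigma\|$ of both models. So \eqref{eq:tail} gives the bound.

If the true class is the one with $r=st$, take $\Sigma_N=\Sigma(\theta_N,s_Nt_N)$ in Step 1, which replaces $\delta$ by $-\delta$. In Step 3 use $r$ in place of $r-st$. Nothing else changes.
\end{proof}

\section{Error bounds}

\subsection{The optimal error and the value of the skeleton}

Let $P_A$ be the exact posterior probability that $A$ is valid.

\begin{theorem}\label{thm:main}
Assume (P) and (A), with $n$ and the prior fixed. Let $c$ be the sum of $c(\cE,\cF)$ over all unordered pairs of critical twins.
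\begin{itemize}
\item[(i)] Both $R_N$ and $\Rs_N$ equal $(c+o(1))\log N/\sqrt N$. If there are critical twins, then $c>0$. Otherwise both errors are $O(N^{-1/2})$.
\item[(ii)] We have $0\leq R_N-\Rs_N=O(N^{-1/2})$.
\item[(iii)] The rule that maximises $P_A$ over the optimal sets $\opt(\cE)$ alone has error $\Rs_N+O(N^{-1/2})$, whether or not it is given the skeleton.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J_N^*$ be the sum of $J_N(\cE,\cF)$ over the critical pairs. For a given data set, let $m_*$ be the sum of $\min(m_\cE,m_\cF)$ over the pairs of distinct classes that are neither twins nor nested. By Proposition \ref{prop:small}, $\int m_*=O(N^{-1/2})$. Call a class \emph{heavy} if $m_\cE>m_*$. Any two heavy classes are twins or nested. In particular, there are at most two heavy classes of each dimension.

\emph{Lower bound.} Choosing the best set for each data set and each skeleton $K$ gives
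\[
\Rs_N=\int\sum_K\min_A\sum_{\substack{\cE\text{ has skeleton }K\\ A\text{ is invalid for }\cE}}m_\cE.
\]
For each $K$, at most one critical pair with this skeleton consists of two heavy classes. Every $A$ is invalid for one of these two, so the minimum over $A$ is at least $\min(m_\cE,m_\cF)$. For every other critical pair, $\min(m_\cE,m_\cF)\leq m_*$. Hence $\Rs_N\geq J_N^*-O(N^{-1/2})$.

\emph{Upper bound.} We give a rule that does not see the skeleton. It looks at the heavy classes of largest dimension.
\begin{itemize}
\item If there is one, it returns the optimal set of that class.
\item If there are two and they are not critical, it returns an optimal set that is valid for both. Such a set exists by Proposition \ref{prop:critical}.
\item If there are two and they are critical, it returns the optimal set of the one with larger $m$.
\end{itemize}
If no class is heavy, it returns any optimal set. A heavy class of smaller dimension is nested in each heavy class of largest dimension, so by Lemma \ref{lem:nested} the returned set is valid for it. Thus the set can be invalid only for classes with $m_\cE\leq m_*$ and for the lighter member of one critical pair. The error is at most $J_N^*+O(N^{-1/2})$.

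The rule in (iii) has the smallest error among rules that return an optimal set, so it satisfies the same bound. When the skeleton is given, apply this to the prior conditioned on each skeleton. Since $\Rs_N\leq R_N$, all the errors in the theorem equal $J_N^*+O(N^{-1/2})$. Proposition \ref{prop:twins} completes the proof.
\end{proof}

The same overlaps give the optimal error for learning the class, without any assumption on $x$ and $y$.

\begin{corollary}\label{cor:class}
Assume (P), with $n$ and the prior fixed. Let $c_0$ be the sum of $c(\cE,\cF)$ over all unordered pairs of twins. The class of largest posterior probability is wrong with probability $(c_0+o(1))\log N/\sqrt N$, and no estimator does better. Its skeleton is wrong with probability $O(\sqrt{(\log N)/N})$. If there are twins, the proportion of its errors that involve the skeleton therefore tends to zero.
\end{corollary}

\begin{proof}
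This estimator minimises the error, which equals $\int(\sum_\cE m_\cE-\max_\cE m_\cE)$. The integrand differs from $\sum_{\{\cE,\cF\}}\min(m_\cE,m_\cF)$ by at most a constant times the third largest $m_\cE$. Among any three classes, two are not twins. So by Proposition \ref{prop:small} the integral of the third largest $m_\cE$ is $O(\sqrt{(\log N)/N})$, and the first claim follows from Propositions \ref{prop:small} and \ref{prop:twins}. For the second, the probability that $\cE$ is true and $\cF$ is chosen is at most $J_N(\cE,\cF)$, and classes with different skeletons are not twins.
\end{proof}

\subsection{BIC averaging and the baseline}\label{sec:bic}

Suppose now that the skeleton is given. All its orientations have the same BIC penalty, so the BIC approximation to the posterior gives the class $\cE$ weight $W_\cE=\pi(\cE)e^{\ell_\cE}$. The \emph{averaging rule} maximises
\[
\sum_{\cE:\ A\text{ is valid for }\cE}W_\cE
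\]
over any list of sets $A$ that contains all the $\opt(\cE)$. Here $\cE$ ranges over the classes with the given skeleton. The \emph{baseline} returns the optimal set of the class with largest $\ell_\cE$ among them.

\begin{theorem}\label{thm:bic}
Assume (P) and (A), with $n$ and the prior fixed. The averaging rule has error $(c_{\mathrm{av}}+o(1))\log N/\sqrt N$, and the baseline has error $(c_{\mathrm{base}}+o(1))\log N/\sqrt N$, where
\[
c_{\mathrm{av}}=\sum_{(\cE,\cF)\text{ critical}}\alpha_{\cE\cF}\,\Gamma\Big(\log\frac{\pi(\cE)}{\pi(\cF)}\Big),\qquad
c_{\mathrm{base}}=\Gamma(0)\sum_{\substack{(\cE,\cF)\text{ twins}\\ \opt(\cF)\text{ invalid for }\cE}}\alpha_{\cE\cF}.
\]
Both sums are over ordered pairs. If there are no critical twins, the averaging rule has error $O(N^{-1/2})$.
\end{theorem}

\begin{proof}
Let $k$ be the number of classes, fix $0<\nu<1/(2k)$, and let $\cE$ be the true class. Call $\cF\neq\cE$ a \emph{rival} if it has the same skeleton and $W_\cF>\nu W_\cE$. Suppose that some rival is not a twin of $\cE$, or that there are two rivals. Then by \eqref{eq:rival}, $\Sigma$ is within $C\zeta/\sqrt N$ of the models of two classes that are not twins. By \eqref{eq:tail} this has probability $O(N^{-1/2})$, and we discard this event.

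If there is no rival, $\opt(\cE)$ has weight at least $W_\cE$, while every set invalid for $\cE$ has weight at most $k\nu W_\cE$. If the only rival is a non-critical twin $\cF$, then by Proposition \ref{prop:critical} a listed set has weight at least $W_\cE+W_\cF$. Every set invalid for $\cE$ has weight at most $W_\cF+k\nu W_\cE$. In both cases the averaging rule is correct, which proves the last claim.

If the only rival is a critical twin $\cF$, then every set valid for $\cE$ has weight at most $(1+k\nu)W_\cE$, and $\opt(\cF)$ has weight at least $W_\cF$. The rule is therefore wrong if $W_\cF>(1+k\nu)W_\cE$. By the bounds above it is correct if $W_\cF<(1-k\nu)W_\cE$. Apply Proposition \ref{prop:twins} at these two thresholds, sum over $(\cE,\cF)$, and let $\nu\to0$. Continuity of $\Gamma$ gives $c_{\mathrm{av}}$.

For the baseline, take $\nu$ smaller than every ratio $\pi(\cF)/\pi(\cE)$, so that $\ell_\cF\geq\ell_\cE$ makes $\cF$ a rival. Outside the discarded event, an error requires $\ell_\cF\geq\ell_\cE$ for a twin $\cF$ whose optimal set is invalid for $\cE$. A strict inequality for such a twin implies an error. Proposition \ref{prop:twins} and continuity of $\Gamma$ at zero give $c_{\mathrm{base}}$.
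\end{proof}

\begin{remark}\label{rem:weights}
\citet{hu2025} average over all orientations in which $x$ can precede $y$, including non-amenable ones. Suppose that the truth satisfies (A), but that the rule uses any fixed prior weights on DAGs that charge every possible true class. An error still requires $\ell_\cF-\ell_\cE\geq\lambda$ for a fixed $\lambda$ and some other equivalence class $\cF$ with the same skeleton. The bounds \eqref{eq:tail} and \eqref{eq:rival} do not need $\pi(\cF)>0$. So the error is still $O(\log N/\sqrt N)$, which is the optimal rate whenever $c>0$.
\end{remark}

\section{Examples}

\begin{example}[The lower bound]\label{ex:lower}
Let $\G$ be the graph of Figure \ref{fig:main} with $x\to w$, and let $\G'$ be the graph with $w\to x$. Every edge of $\G$ lies in a v-structure. In $\G'$ the only other edges are $u\to w$ and $w\to x$, and they are forced in turn by the absence of further v-structures. So each graph is alone in its class, and both classes are admissible. They are twins with $v=x$ and $P=\emptyset$, and they are critical because $w\to y$.

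Adding isolated nodes changes none of this. Hence $c>0$ for every $n\geq6$ under every prior satisfying (P) and (A) that charges these two graphs. One such design takes an Erd\H{o}s--R\'enyi skeleton with edge probability in $(0,1)$ and a uniform ordering, and conditions on amenability and $x\in\an(y)$. This is the type of design in the amenable experiments of \citet{hu2025}. In it, every method has error at least of order $\log N/\sqrt N$, even when given the true skeleton. With unit noise variances, this holds for every scale-invariant method.

For a numerical value, give each of $\G,\G'$ probability $1/2$ and use the rescaled model of Remark \ref{rem:unit}. Let $b_1,b_2$ be the coefficients into $u$ before rescaling. In both graphs the conditional density of $(s,t)$ at the origin is $\frac14(1+b_1^2+b_2^2)^{-1/2}$, so $a_\cE(\eta)=a_\cF(\eta)$. Since $\Psi(a,a)=8a/\sqrt{2\pi}$,
\[
c=\frac1{\sqrt{2\pi}}\int_0^1\!\!\int_0^1\frac{db_1\,db_2}{\sqrt{1+b_1^2+b_2^2}}\approx0.32.
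\]
\end{example}

\begin{example}[BIC weights can miss the constant]
Take the same two graphs, with coefficients uniform on $[-1,1]$ and independent variances uniform on $[1/2,2]$. To first order in $(s,t)$, the coefficient of the reversed edge is $t\sqrt{\omega_w/\omega_x}$ in $\G$ and $t\sqrt{\omega_x/\omega_w}$ in $\G'$. The coefficients of $u\to w$ agree to first order, and all other parameters agree at $s=t=0$. Therefore, on the common support,
\[
\frac{a_\cE(\eta)}{a_\cF(\eta)}=\frac{\pi(\cE)}{\pi(\cF)}\cdot\frac{\omega_w}{\omega_x}.
\]
The BIC weights omit the second factor, so $c_{\mathrm{av}}>c$ by the equality condition in \eqref{eq:psi}.
\end{example}

\begin{example}[What averaging gains]
Consider $1\to x\leftarrow2$ and $x\to y$, together with either $v\to y$ or $y\to v$, each with probability $1/2$. The two classes are admissible twins with $(u,w)=(x,y)$. Their optimal sets are $\{v\}$ and $\emptyset$. The empty set is valid in both graphs, so the averaging rule never errs. The set $\{v\}$ is forbidden in the second graph, so $c_{\mathrm{base}}>0$. With unit variances and uniform coefficients, the computation of Example \ref{ex:lower} gives $c_{\mathrm{base}}\approx0.16$.

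The failure of the baseline in the analysis of the Sachs data by \citet{hu2025} has the same local form. There $u$ is Mek, $w$ is Erk, $v$ is Akt and $P=\{\text{PKA}\}$. The baseline makes Akt a parent of the outcome and adjusts for it, whereas their method returns the optimal set of the graph without this v-structure.
\end{example}

\section{Discussion}

Under (P) and (A), the three steps of \citet{hu2025} play different roles at the order $\log N/\sqrt N$. Averaging matters, because it removes the contribution of every pair of twins except those that reverse an edge between the treatment and a mediator or confounder. The restriction to optimal sets costs nothing at this order, and the true skeleton adds nothing. What remains cannot be removed by any method.

Since $\log N$ grows slowly, the $O(N^{-1/2})$ terms may be substantial at moderate sample sizes. Our results are therefore compatible with the benefit of the true skeleton that \citet{hu2025} observe at $N=100$. We have not tracked how the remainder terms depend on $n$. Nor have we treated priors that charge non-amenable classes, for which the error need not tend to zero. Both are natural next questions.

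\end{document}
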